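# Effect-Focused Abstractions, Undecidable on Seven Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Englberger and Dhami define two kinds of abstraction between causal models. One is a deterministic transformation from the low level to the high level. The other, called effect-focused, is a stochastic transformation in the opposite direction. We ask whether one can decide if a given high-level model has an implementation on a given low-level graph. For the first kind one can, on every graph, and the least achievable error is computable. For the second kind the problem is undecidable on one fixed graph with seven nodes, and it stays undecidable under large errors. For every $\eta<1/3$, no algorithm separates models with an exact finite implementation from models with no implementation of total variation error at most $\eta$, even with continuous variables. The constant is sharp for our family of models, all of which can be implemented with error $1/3$. The models are classical, but the proof turns their implementations into entangled strategies for nonlocal games and applies $\mathrm{MIP}^*=\mathrm{RE}$.

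## 1 INTRODUCTION

This paper studies the existence of low-level models that implement a prescribed high-level causal model. Englberger and Dhami (2025) collect the implementations of a model in a slice category. They also introduce effect-focused abstractions, in which each high-level value is a sufficient statistic of its cluster for the high-level parents. For both notions, we ask whether some implementation lives on a prescribed graph. The graph and its clusters are given, while the low-level domains and mechanisms are free.

The two definitions look like mirror images, but the answers differ. For ordinary causal abstractions, domains of bounded size suffice (Theorem 3.1). For effect-focused abstractions, no algorithm can estimate the least error to within any constant below $1/6$, already on seven nodes (Theorem 3.2 and Corollary 3.2.1). On the family of models we use, the constant estimate $1/6$ is therefore optimal among all algorithms.

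The source of the difficulty is a hidden tensor product. Two independent low-level variables give a tensor product of two $L^2$ spaces. Sufficiency forces certain messages to have a law that does not depend on the intervention. This gives a family of isometries on each factor, and their Fourier transforms define quantum measurements. Conversely, Gaussian vectors turn entangled strategies into classical mechanisms. The main work is to make the first passage survive every error below $1/3$, and to make the second one finite and exact.

The closest earlier results are of two types. Rosset et al. (2018) bound the domains of hidden variables in classical networks, and Theorem 3.1 adapts their argument. Li (2023, 2024) and Kühne and Yashfe (2022) prove that conditional independence implication is undecidable. There the constraints are part of the input and are exact, whereas our graph is fixed and our gap is constant. Our undecidability comes from the theorem of Ji et al. (2020), which we use as a black box.

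## 2 ARCHITECTURES AND IMPLEMENTATIONS

In this section, we state the implementation problem. A **causal model** over a DAG assigns to each node a standard Borel domain and a Markov kernel from the domains of its parents. It is **finite** if all domains are finite, and **rational** if in addition all probabilities are rational. Kernels compose from right to left. We write $d(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$ for total variation distance, and for kernels we take the supremum over inputs.

**Definition 2.1.** An **architecture** consists of finite DAGs $L$ and $H$, a partition of the nodes of $L$ into **blocks** $B_A$ indexed by the nodes $A$ of $H$, and nonempty **clusters** $\iota(A)\subseteq B_A$. Every parent of a node in $B_A$ must lie in $B_A$ or in the cluster of a parent of $A$.

Every graphical abstraction in the sense of Englberger and Dhami (2025, Definition 3.2) gives an architecture. Start with singleton blocks and clusters. A merge unites two blocks and their clusters. Deleting a node with one child appends its block to the block of that child. Deleting a childless node removes its block from $L$.

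For a model $F_L$ over $L$, let $F_L(A)$ be the product of the domains in $\iota(A)$. Running the mechanisms in $B_A$ and keeping only $\iota(A)$ defines a kernel $p^L_A:F_L(pa(A))\to F_L(A)$. The mechanisms of a model $F_H$ over $H$ are written $p^H_A$.

**Definition 2.2.** Fix an architecture, a finite model $F_H$ over $H$, and $\eta\ge0$.

- A **causal $\eta$-implementation** of $F_H$ is a model $F_L$ with measurable surjections $\tau_A:F_L(A)\to F_H(A)$ such that, for all $A$,
$$d\big(\tau_A\,p^L_A,\;p^H_A\,\tau_{pa(A)}\big)\le\eta. \tag{1}$$
- An **effect-focused $\eta$-implementation** of $F_H$ is a model $F_L$ with kernels $\epsilon_A:F_H(A)\to F_L(A)$ and measurable maps $\tau_A$ such that, for all $A$, we have $\tau_A\epsilon_A=\mathrm{id}$ and
$$d\big(p^L_A\,\epsilon_{pa(A)},\;\epsilon_A\,p^H_A\big)\le\eta. \tag{2}$$

Here $\tau_{pa(A)}$ and $\epsilon_{pa(A)}$ are products over the parents. An implementation is **exact** if $\eta=0$, and **finite** if $F_L$ is finite. The **least error** of either kind is the infimum of the feasible $\eta$.

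*Remark.* For $\eta=0$, conditions (1) and (2) are the naturality squares of Englberger and Dhami (2025, Definitions 3.1 and 3.4) at the generating mechanisms. Lorenz and Tull (2026) call abstractions of the first type mechanism-level. The second square is the one from which Englberger and Dhami derive sufficiency in their Proposition 3.2. For Markov chains it is the intertwining relation of Rogers and Pitman (1981). We do not ask $\epsilon$ to commute with copying, since that would make it deterministic and exclude the conditional distributions it is meant to describe. Measuring error by the failure of squares to commute follows Rischel and Weichwald (2021).

**Example 2.1.** The architecture $\mathcal A_7$ has seven low-level nodes, and its blocks equal its clusters:

| High-level node | Cluster | Low-level parents |
|---|---|---|
| $T$ | $X,W$ | none |
| $S$ | $S$ | none |
| $\mathrm{Row}$ | $M,R$ | $pa(M)=\{X,S\}$, $pa(R)=\{M,W\}$ |
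| $\mathrm{Col}$ | $N,C$ | $pa(N)=\{W,S\}$, $pa(C)=\{N,X\}$ |

The graph $H$ arises from three merges. Both $\mathrm{Row}$ and $\mathrm{Col}$ have parents $T$ and $S$. One may think of $X$ and $W$ as shares of $T$ held by two parties, and of $M$ and $N$ as messages sent in opposite directions. Condition (2) says that a message and its reply reveal no more about $(T,S)$ than their high-level value does.

## 3 Deciding Implementability

We first treat causal implementations and then turn to the effect-focused case.

### 3.1 Causal implementations

**Theorem 3.1.** *Consider an architecture with $n$ low-level nodes and a model $F_H$ whose domains have at most $K$ elements. If $F_H$ has a causal $\eta$-implementation, then it has one whose domains have at most $(3K)^{3^n}$ elements. For rational $F_H$, the least causal error is attained, is algebraic, and can be computed exactly.*

*Proof.* See Appendix A.1. ∎

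### 3.2 Random arrays on seven nodes

Let $I$ and $\Sigma$ be finite sets. For an array $t\in\Sigma^{I\times I}$, write $t_{i\bullet}$ for row $i$ and $t_{\bullet j}$ for column $j$.

**Definition 3.1.** A law $\lambda$ on $\Sigma^{I\times I}$ is **balanced** if all rows have the same law and all columns have the same law. The associated model $F_\lambda$ over the high-level graph of $\mathcal A_7$ is as follows. The node $T$ has domain $\operatorname{supp}\lambda$ and law $\lambda$. The node $S$ is uniform on $I$. The other two nodes have domain $\Sigma^I$, and
$$\mathrm{Row}=T_{S\bullet},\qquad \mathrm{Col}=T_{\bullet S}.$$

All implementations of $F_\lambda$ are understood to be on $\mathcal A_7$.

**Proposition 3.1.** *For every balanced rational $\lambda$, the model $F_\lambda$ has a finite exact causal implementation and a finite effect-focused $1/3$-implementation.*

*Proof.* See Appendix A.2. ∎

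Some arrays allow exact effect-focused implementations.

**Definition 3.2.** A **group law** is the law of an array
$$t_{ij}=f(g_i\,g,\;h_j\,h),$$
where $g,h$ are independent uniform elements of finite groups $\Gamma,\Gamma'$. The elements $g_i\in\Gamma$, $h_j\in\Gamma'$ and the map $f:\Gamma\times\Gamma'\to\Sigma$ are fixed.

Group laws are balanced and rational. We implement them by masking with uniform group elements, a standard device in secure computation (Feige et al., 1994).

**Proposition 3.2.** *If $\lambda$ is a group law, then $F_\lambda$ has a finite exact effect-focused implementation whose maps $\tau$ also form an exact causal implementation.*

*Proof.* Let $X=(x_1,x_2)$ and $W=(w_1,w_2)$ be uniform on $\Gamma\times\Gamma'$. Put $g=x_1w_1$ and $h=w_2x_2$, and let $\tau_T(X,W)$ be the array $t$ of Definition 3.2. It has law $\lambda$. It is independent of $X$, and it is also independent of $W$. Let $\epsilon_T(t)$ be the conditional law of $(X,W)$ given $t$, and keep the node $S$ unchanged. For $S=s$, set
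$$M=(m_1,m_2)=(g_sx_1,\,x_2),\qquad R=\big(f(m_1w_1,\;h_jw_2m_2)\big)_{j\in I},$$
$$N=(n_1,n_2)=(w_1,\,h_sw_2),\qquad C=\big(f(g_ix_1n_1,\;n_2x_2)\big)_{i\in I}.$$
Then $R=t_{s\bullet}$ and $C=t_{\bullet s}$ for all inputs. So (1) holds exactly with $\tau_{\rm Row}(M,R)=R$ and $\tau_{\rm Col}(N,C)=C$.

Under $\epsilon_T(t)$, each of $M$ and $N$ is uniform, whatever $t$ and $s$ are. So (2) holds exactly when $\epsilon_{\rm Row}$ and $\epsilon_{\rm Col}$ pair their input with a uniform message. ∎

### 3.3 Scoring arrays with games

A **game** $\mathcal G$ consists of a finite question set $Q$, an answer set $\mathbb F_2^m$, and a predicate $D(q,r,a,b)\in\{0,1\}$. The questions $q,r$ are independent and uniform. The **entangled value** is
$$\mathrm{val}^*(\mathcal G)=\sup\ \mathbb E_{q,r}\sum_{a,b}D(q,r,a,b)\,\big\langle\psi,(P^q_a\otimes P'^r_b)\psi\big\rangle .$$
The supremum ranges over unit vectors $\psi$ in a tensor product of separable Hilbert spaces, and over positive operators with $\sum_aP^q_a\le1$ and $\sum_bP'^r_b\le1$. By compression, completion and Naimark dilation, finite-dimensional projective measurements give the same supremum.

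We use two known theorems.

- **Ji et al. (2020).** From a Turing machine one can compute a finite game, with a rational but possibly correlated question distribution, whose entangled value is $1$ if the machine halts and at most $1/2$ otherwise.
- **Jain et al. (2014, Theorem I.2).** Suppose a game has independent questions, answer sets $\mathcal A,\mathcal B$, and entangled value $1-\gamma$. Then the entangled value of winning all of $k$ parallel copies is at most $(1-\gamma^3)^{\Omega(k/\log(|\mathcal A||\mathcal B|))}$, with an absolute implied constant.

**Lemma 3.1.** *For each rational $\beta>0$, one can compute from a Turing machine a game $\mathcal G$ with $\mathrm{val}^*(\mathcal G)=1$ if the machine halts and $\mathrm{val}^*(\mathcal G)<\beta$ otherwise.*

*Proof.* Take the game of Ji et al. with a common question set $Q$, and encode its answers by a surjection from some $\mathbb F_2^m$. Make the questions uniform, and accept on all pairs outside the original support. Value $1$ is preserved. If the original value is at most $1/2$, every strategy loses with probability at least $1/2$ on some pair in the support. The new value is then at most $1-1/(2|Q|^2)$. Now apply the theorem of Jain et al. with a sufficiently large, computable $k$. ∎

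Given a game, put $I=Q\times\mathbb F_2^m$. Equip real arrays with the inner product $\langle\phi,\chi\rangle=\mathbb E_{i,j}\phi_{ij}\chi_{ij}$, and define
$$\widehat\phi(q,r,a,b)=\mathbb E_{u,v\in\mathbb F_2^m}(-1)^{a\cdot u+b\cdot v}\,\phi_{(q,u),(r,v)}.$$
By Parseval's identity, $\|\phi\|^2=\mathbb E_{q,r}\sum_{a,b}\widehat\phi(q,r,a,b)^2$. Let $\Pi$ be the orthogonal projection that erases the coefficients with $D(q,r,a,b)=0$.

**Definition 3.3.** For $t\in\Sigma^{I\times I}$ and $z\in\Sigma$, let $t^z$ be the real array with entries $\mathbf 1[t_{ij}=z]$. The **score** of $t$ is
$$\sigma(t)=\sum_{z}\|\Pi t^z\|^2.$$
The score $\sigma(\lambda)$ of a law is the mean of $\sigma(t)$ under it.

Since $\sum_z\|t^z\|^2=1$, the score of $t$ is the probability that $D=1$ under the distribution
$$P_t(q,r,a,b)=|Q|^{-2}\sum_z\widehat{t^z}(q,r,a,b)^2. \tag{3}$$
Decoding answers from squared Fourier coefficients is an idea of Håstad (2001). See Taller and Vidick (2025) for its use with entangled players.

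**Proposition 3.3.** *Let $0\le\eta<1/3$ and $\delta=(1-3\eta)/4$. Let $\lambda$ be balanced with $\sigma(\lambda)\ge1-\delta^5/4$. If $F_\lambda$ has an effect-focused $\eta$-implementation, then $\mathrm{val}^*(\mathcal G)\ge\delta^6/4$.*

*Proof.* See Appendix A.3. ∎

In the other direction, a good strategy gives a group law with a score bounded away from zero.

**Proposition 3.4.** *If $\mathrm{val}^*(\mathcal G)=1$, then some group law on $\{\pm1\}^{I\times I}$ has score greater than $1/5$.*

*Proof.* See Appendix A.4. ∎

The group law in Proposition 3.4 depends on an unknown strategy. The next statement moves it into a finite list that is known in advance.

**Proposition 3.5.** *From $I$ one can compute a finite set $\mathcal N$ of balanced rational laws on $\{\pm1\}^{I\times I}$ with the following property. For every group law $\lambda$ on $\{\pm1\}^{I\times I}$, there is a group law $\lambda'$ such that $\frac56\lambda+\frac16\lambda'$ is a group law and belongs to $\mathcal N$.*

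*Proof.* See Appendix A.5. ∎

### 3.4 Effect-focused implementations

We can now prove the main result.

**Theorem 3.2.** *Fix a rational $0\le\eta<1/3$. From a Turing machine one can compute a finite list of balanced rational laws with the following properties.*

1. *If the machine halts, then for some $\lambda$ in the list, $F_\lambda$ has a finite exact effect-focused implementation whose maps $\tau$ also form an exact causal implementation.*
2. *If the machine does not halt, then for no $\lambda$ in the list does $F_\lambda$ have an effect-focused $\eta$-implementation, finite or not.*

*The statement is false for $\eta=1/3$.*

*Proof.* Put $\delta=(1-3\eta)/4$ and choose an integer $n\ge144/\delta^5$. Let $\mathcal G$ be the game of Lemma 3.1 for $\beta=\delta^6/48$, and let $\mathcal N$ be the set of Proposition 3.5.

For a law $\lambda$ on $\{\pm1\}^{I\times I}$, take independent samples $t^{(1)},\dots,t^{(n)}$. Let $\lambda^{\otimes n}$ be the law of the array with index set $I^n$, alphabet $\{\pm1\}^n$, and entries
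$$t_{(i_1,\dots,i_n),(j_1,\dots,j_n)}=\big(t^{(1)}_{i_1j_1},\dots,t^{(n)}_{i_nj_n}\big).$$
If $\lambda$ is balanced, so is $\lambda^{\otimes n}$. If $\lambda$ is a group law, so is $\lambda^{\otimes n}$, by taking product groups. The algorithm outputs
$$\{\lambda^{\otimes n}:\ \lambda\in\mathcal N,\ \sigma(\lambda)\ge1/6\}.$$
This list is computable because the scores are rational.

***Halting case:*** Here $\mathrm{val}^*(\mathcal G)=1$. By Propositions 3.4 and 3.5, $\mathcal N$ contains a group law $\lambda$ with score at least $\frac56\cdot\frac15=\frac16$. Proposition 3.2 applies to $\lambda^{\otimes n}$.

***Non-halting case:*** Let $\mathcal G_n$ be the game in which $n$ copies of $\mathcal G$ are played and at least $n/12$ must be won. Any strategy wins each single copy with probability at most $\mathrm{val}^*(\mathcal G)$, because players of $\mathcal G$ could sample the other questions privately. Markov's inequality gives
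$$\mathrm{val}^*(\mathcal G_n)\le12\,\mathrm{val}^*(\mathcal G)<\delta^6/4.$$

Now take $\lambda^{\otimes n}$ in the list and score it with $\mathcal G_n$. Its indicator arrays are tensor products, so the distribution (3) is the product of the distributions $P_{t^{(l)}}$. After averaging over the samples, the number of copies won is binomial with parameters $n$ and $\sigma(\lambda)\ge1/6$. By Chebyshev's inequality, the score of $\lambda^{\otimes n}$ is at least
$$1-\frac{n/4}{(n/12)^2}=1-\frac{36}{n}\ge1-\frac{\delta^5}{4}.$$
Proposition 3.3, applied to $\mathcal G_n$, rules out an effect-focused $\eta$-implementation.

***Sharpness:*** For $\eta=1/3$, Proposition 3.1 would force the list to be empty exactly when the machine does not halt. This would decide the halting problem. ∎

**Corollary 3.2.1.** *Consider effect-focused implementations of rational models on $\mathcal A_7$, and fix $0\le\eta<1/3$.*

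1. *The existence of an exact implementation is undecidable, whether or not it is required to be finite.*
2. *For $\gamma<1/6$, no algorithm computes the least error to within $\gamma$.*
3. *There is no computable function $b$ such that every model $F$ with a finite exact implementation has an $\eta$-implementation with domains of size at most $b(F)$.*
4. *No algorithm halts on all models without an $\eta$-implementation while running forever on all models with a finite exact implementation.*

*Proof.* By increasing $\eta$ and $\gamma$, we may take them rational. An algorithm as in item 1, run on each member of the list, would decide halting. So would an algorithm as in item 2, using the list for a rational error strictly between $2\gamma$ and $1/3$. For item 3, the existence of an $\eta$-implementation with given domain sizes is a first-order sentence over the reals, so it is decidable by Tarski's theorem. A computable $b$ would again decide halting. An algorithm as in item 4, run on the whole list, would make non-halting recursively enumerable. ∎

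*Remark.* By item 1 of Theorem 3.2, these conclusions also hold if an implementation must satisfy both (1) and (2). They therefore cannot be avoided by asking that all high-level interventional distributions be reproduced as well.

## 4 Relation to Prior Perspectives

We now compare these results with work on neighbouring existence problems.

### 4.1 Causal compatibility

Rosset et al. (2018) show that the distributions compatible with a classical network with finite outputs form a semialgebraic set. Navascués and Wolfe (2020) show that the inflation hierarchy eventually rejects every incompatible distribution. For non-interactive simulation, where exact domain bounds are unavailable, computable bounds still exist once a gap is allowed (Ghazi et al., 2016; De et al., 2018). Items 3 and 4 of Corollary 3.2.1 show that none of these methods has a counterpart for effect-focused implementations.

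The proof of Theorem 3.1 indicates why. When a source is compressed, condition (1) asks us to preserve only finitely many probabilities of high-level values. Condition (2) constrains the entire law of a later message, whose domain is itself unbounded.

### 4.2 Undecidability in classical probability

Li (2024) proves that the conditional independences implied by two Bayesian network structures are undecidable, and his construction also uses sufficient statistics. His input is a pair of graphs of unbounded size. Our input is a single probability table on a fixed graph.

Wang and Navascués (2018) prove undecidability for translation-invariant distributions on $\mathbb Z^2$ by a reduction from tiling. Random windows of doubly periodic patterns are group laws with cyclic $\Gamma$ and $\Gamma'$, so our arrays generalize theirs. The gap in Theorem 3.2 comes from allowing arbitrary groups. A link between actions of a product of two free groups and Connes' embedding problem was pointed out by Kechris (2012).

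Undecidability with a constant gap is known for asymptotic quantities, such as the capacity of a channel with memory (Elkouss and Pérez-García, 2018). In our problem every mechanism is run once.

### 4.3 Mechanistic interpretability

Sutter et al. (2025) argue that causal abstraction says little when alignment maps are unrestricted. Proposition 3.1 has a similar flavour, since every $F_\lambda$ has an exact causal implementation. Requiring the reversed transformation is a natural way to strengthen the notion without restricting the maps. On these models it is a real restriction, and a proposed finite implementation is still easy to verify. However, Theorem 3.2 shows that the models which an architecture can implement in this sense admit no decidable description.

## 5 Conclusion

Reversing the natural transformation changes implementability from a decidable problem on every graph to an undecidable one on seven nodes. For balanced array models, the error at which undecidability ends is exactly $1/3$.

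We have not determined the corresponding threshold over all models on $\mathcal A_7$, which could be larger. It would also be interesting to classify the architectures on which effect-focused implementability is decidable.

## References

A. De, E. Mossel, and J. Neeman. Non interactive simulation of correlated distributions is decidable. *SODA*, 2018.

D. Elkouss and D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nature Communications* 9, 2018.

M. Englberger and D. S. Dhami. Causal abstractions, categorically unified. arXiv preprint, 2025.

U. Feige, J. Kilian, and M. Naor. A minimal model for secure computation. *STOC*, 1994.

B. Ghazi, P. Kamath, and M. Sudan. Decidability of non-interactive simulation of joint distributions. *FOCS*, 2016.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42, 1995.

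J. Håstad. Some optimal inapproximability results. *Journal of the ACM* 48, 2001.

R. Jain, A. Pereszlényi, and P. Yao. A parallel repetition theorem for entangled two-player one-round games under product distributions. *CCC*, 2014. arXiv:1311.6309.

Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.

A. S. Kechris. Weak containment in the space of actions of a free group. *Israel Journal of Mathematics* 189, 2012.

L. Kühne and G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69, 2023.

C. T. Li. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107, 2024.

R. Lorenz and S. Tull. Causal and compositional abstraction. arXiv:2602.16612, 2026.

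M. Navascués and E. Wolfe. The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference* 8, 2020.

M. Pivato. Building a stationary stochastic process from a finite-dimensional marginal. *Canadian Journal of Mathematics* 53, 2001.

E. F. Rischel and S. Weichwald. Compositional abstraction error and a category of causal models. *UAI*, 2021.

L. C. G. Rogers and J. W. Pitman. Markov functions. *Annals of Probability* 9, 1981.

D. Rosset, N. Gisin, and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18, 2018.

D. Sutter, J. Minder, T. Hofmann, and T. Pimentel. The non-linear representation dilemma: Is causal abstraction enough for mechanistic interpretability? arXiv preprint, 2025.

A. Taller and T. Vidick. Approximating the quantum value of an LCS game is RE-hard. arXiv:2507.22444, 2025.

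Z. Wang and M. Navascués. Two dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. *Proceedings of the Royal Society A* 474, 2018.

# Supplementary Materials

## A MISSING PROOFS

### A.1 Proof of Theorem 3.1

We apply the Carathéodory argument of Rosset et al. (2018) one node at a time. Order the nodes of $L$ topologically, with the blocks consecutive and in a topological order of $H$. For each $A$ and each $y\in F_H(A)$, mark one point of $\tau_A^{-1}(y)$.

Consider a node $\ell\in B_A$. Suppose that all earlier domains are finite, and let $Z$ be the product of their sizes. Fix a configuration $c$ of the parents of $\ell$, and let $\mu_c$ be the law of $\ell$ given $c$. There are at most $ZK$ numbers
$$(\tau_Ap^L_A)(y\mid x),\qquad x\in F_L(pa(A)),\quad y\in F_H(A).$$
Since $\ell$ is sampled once, each of them is a constant plus the $\mu_c$-integral of a bounded measurable function. Neither the constant nor the function depends on $\mu_c$.

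The mean of a bounded random vector lies in the convex hull of its range. By Carathéodory's theorem, we can therefore replace $\mu_c$ by a measure with at most $ZK+1$ atoms without changing any of these numbers. Do this for each of the at most $Z$ configurations $c$ in turn.

Restrict the domain of $\ell$ to these atoms together with the $\ell$-coordinates of the marked points. Restrict the later kernels and $\tau_A$ accordingly. Surjectivity is preserved. Condition (1) is unchanged for $A$ and for earlier blocks, and for later blocks it is now required on fewer inputs.

The new domain has at most $Z(ZK+1)+K\le3KZ^2$ points, so the product of the sizes becomes at most $3KZ^3$. Starting from $Z=1$, it is at most $(3K)^{(3^n-1)/2}$ after $n$ steps.

Only finitely many choices of domain sizes and maps $\tau$ remain. For each choice, the error is a continuous function on a product of simplices, and it is semialgebraic over $\mathbb Q$ when $F_H$ is rational. Its minimum is attained. By quantifier elimination, the minimum is algebraic and can be computed exactly. ∎

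### A.2 Proof of Proposition 3.1

For the causal implementation, let $X=t$ have law $\lambda$ and let $W$ be constant. For $S=s$, put $M=R=t_{s\bullet}$, $N=s$ and $C=t_{\bullet s}$. The maps $\tau$ read off $X$, $S$, $R$ and $C$.

For the effect-focused implementation, write $\lambda$ as the law of $t(k)$ with $k$ uniform on $[n]=\{1,\dots,n\}$. Since $\lambda$ is balanced, there are maps $\rho,\kappa:[n]\to\Sigma^I$ and permutations $g_i,h_j$ of $[n]$ such that
$$t(k)_{i\bullet}=\rho(g_ik),\qquad t(k)_{\bullet j}=\kappa(h_jk).$$
Keep $S$ unchanged. Each of $X,W,M,N$ has two disjoint kinds of values.

**Ordinary values.** The mechanisms of $X$ and $W$ produce $X=(x,c)$ and $W=w$, where $x,w$ are uniform permutations of $[n]$ and $c$ is a fair bit. Put $k=xw(1)$ if $c=0$ and $k=wx(1)$ if $c=1$, and let $\tau_T=t(k)$. Then $k$ is uniform, independent of $X$, and independent of $W$. Set
$$M=g_sx,\qquad R=\rho(Mw(1)),\qquad N=h_sw,\qquad C=\kappa(Nx(1)).$$
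The row is correct when $c=0$, and the column is correct when $c=1$.

**Special values.** Identify $I$ with a cyclic group. The domains of $X$ and $W$ also contain the pairs $(t,e)\in\operatorname{supp}\lambda\times I$, to which their mechanisms give probability zero. If $X=W=(t,e)$, let $\tau_T=t$ and $M=N=s+e$. Then $R$ and $C$ recover $s$ and output the correct row and column. Define all maps arbitrarily on the remaining inputs.

Let $\epsilon_T(t)$ be the following mixture. With weight $2/3$, take the ordinary law conditioned on $\tau_T=t$. With weight $1/3$, take $X=W=(t,e)$ with $e$ uniform. Then $\tau_T\epsilon_T=\mathrm{id}$ and $d(\epsilon_T\lambda,p^L_T)=1/3$.

Under $\epsilon_T(t)$, the law $\mu$ of $M$ does not depend on $(t,s)$. The output $R$ can be wrong only for ordinary values with $c=1$, which have probability $1/3$. So (2) holds at $\mathrm{Row}$ with error $1/3$ when $\tau_{\rm Row}$ reads off $R$ and $\epsilon_{\rm Row}$ pairs its input with a sample of $\mu$. The same argument applies at $\mathrm{Col}$. ∎

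### A.3 Proof of Proposition 3.3

Fix an effect-focused $\eta$-implementation of $F_\lambda$.

**Step 1: A row and a column are both correct with probability at least $\delta$.**

Given $(X,W)$, put $t=\tau_T(X,W)$. For each $i\in I$, draw $M_i$ from the mechanism of $M$, using $X$ and a fresh sample of $\epsilon_S(i)$. For each $j\in I$, draw $N_j$ from the mechanism of $N$, using $W$ and a fresh sample of $\epsilon_S(j)$.

Since the domains are standard Borel, the mechanisms of $R$ and $C$ are measurable functions of their parents and of independent uniform seeds $\xi'$ and $\xi$. Define
$$\mathrm{row}_i=\tau_{\rm Row}\big(M_i,R(M_i,W,\xi')\big),\qquad \mathrm{col}_j=\tau_{\rm Col}\big(N_j,C(N_j,X,\xi)\big).$$

Let $\mathbb P$ be the law of this experiment when $(X,W)\sim p^L_T$, and let $\mathbb P'$ be its law when $(X,W)\sim\epsilon_T\lambda$. By (2) at $T$, we have $d(\mathbb P,\mathbb P')\le\eta$. Under $\mathbb P$, the variables
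$$\omega=\big(X,(M_i)_i,\xi\big)\qquad\text{and}\qquad\omega'=\big(W,(N_j)_j,\xi'\big)$$
are independent.

Apply $\epsilon_{\rm Row}$ to the common law of the rows, and let $\mu$ be the $M$-marginal of the result. Define $\nu$ in the same way from the columns and $N$. Let $\mu_i$ be the law of $M_i$ under $\mathbb P$. A Hahn decomposition of $\mu-\delta\mu_i$ gives a set $E_i$ with
$$\delta\mu_i\le\mu\ \text{ on }E_i,\qquad \mu(E_i^c)\le\delta. \tag{4}$$
Choose sets $E'_j$ in the same way for $N_j$ and $\nu$.

Under $\mathbb P'$, the array $t$ has law $\lambda$, and $(X,W)$ has conditional law $\epsilon_T(t)$. By (2) at $\mathrm{Row}$, the law of $(t,M_i,\mathrm{row}_i)$ is within $\eta$ of a law under which $\mathrm{row}_i=t_{i\bullet}$ almost surely and $M_i\sim\mu$. Hence
$$\mathbb P'\big(\mathrm{row}_i\ne t_{i\bullet}\ \text{ or }\ M_i\notin E_i\big)\le\eta+\delta,$$
and the same bound holds for columns.

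Call $t$ *good* if $\sigma(t)\ge1-\delta^4/4$. By Markov's inequality, $t$ fails to be good with $\mathbb P'$-probability at most $\delta$. Define the event
$$\mathcal E_{ij}=\{t\text{ is good},\ M_i\in E_i,\ N_j\in E'_j,\ \mathrm{row}_i=t_{i\bullet},\ \mathrm{col}_j=t_{\bullet j}\}.$$
Then
$$\mathbb P(\mathcal E_{ij})\ge1-2(\eta+\delta)-\delta-\eta=\delta.$$
From here on, all probabilities refer to $\mathbb P$.

**Step 2: One function of the two messages predicts the entries.**

Choose $i,j$ uniformly and independently of everything else. Write $M=M_i$ and $N=N_j$. The message $M$ is a function of $(i,\omega)$, and $N$ is a function of $(j,\omega')$. These two pairs are independent, so they remain independent conditionally on $(M,N)$.

Entry $j$ of $\mathrm{row}_i$ is a function of $M$ and $(j,\omega')$. Entry $i$ of $\mathrm{col}_j$ is a function of $N$ and $(i,\omega)$. The two entries are therefore conditionally independent given $(M,N)$. Let $(\alpha_z)_z$ and $(\beta_z)_z$ be their conditional laws, and put
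$$s_z=\mathbb P(\mathcal E_{ij},\ t_{ij}=z\mid M,N).$$
On $\mathcal E_{ij}$ both entries equal $t_{ij}$, so $s_z\le\alpha_z\beta_z$. By the Cauchy–Schwarz inequality,
$$\sum_zs_z\le\sqrt{\max_zs_z}\;\sum_z\sqrt{\alpha_z\beta_z}\le\sqrt{\max_zs_z}.$$
Let $f(M,N)$ be a measurable choice of a maximizing $z$. Jensen's inequality and Step 1 give
$$\mathbb P\big(\mathcal E_{ij},\ t_{ij}=f(M_i,N_j)\big)=\mathbb E\max_zs_z\ge\Big(\mathbb E\sum_zs_z\Big)^2\ge\delta^2. \tag{5}$$
This probability includes the average over $i$ and $j$, but $f$ itself does not depend on them.

**Step 3: The function $f$ gives entangled strategies.**

Let $\mathcal H$ and $\mathcal H'$ be the $L^2$ spaces of the laws of $\omega$ and $\omega'$. By independence, $\mathcal H\otimes\mathcal H'$ is the $L^2$ space of their joint law. Define
$$V_i:L^2(\mu)\to\mathcal H,\qquad V_i\varphi=\mathbf 1[M_i\in E_i]\,\varphi(M_i).$$
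By (4), this operator is well defined and $\delta V_i^*V_i\le1$. Put
$$\widehat V^q_a=\mathbb E_u(-1)^{a\cdot u}V_{(q,u)},\qquad P^q_a=\delta\,(\widehat V^q_a)^*\widehat V^q_a.$$
Orthogonality of characters gives
$$\sum_aP^q_a=\delta\,\mathbb E_uV_{(q,u)}^*V_{(q,u)}\le1.$$
Define $V'_j$, $\widehat V'^r_b$ and $P'^r_b$ on $L^2(\nu)$ in the same way.

Let $\psi_z=\mathbf 1[f=z]\in L^2(\mu)\otimes L^2(\nu)$, so that $\sum_z\|\psi_z\|^2=1$. Consider the random arrays
$$\chi^z_{ij}=(V_i\otimes V'_j)\psi_z=\mathbf 1\big[M_i\in E_i,\ N_j\in E'_j,\ f(M_i,N_j)=z\big].$$
Their Fourier coefficients are $(\widehat V^q_a\otimes\widehat V'^r_b)\psi_z$. Therefore
$$\sum_z\mathbb E\|\Pi\chi^z\|^2=\delta^{-2}\sum_z\mathbb E_{q,r}\sum_{a,b}D(q,r,a,b)\big\langle\psi_z,(P^q_a\otimes P'^r_b)\psi_z\big\rangle\le\delta^{-2}\,\mathrm{val}^*(\mathcal G). \tag{6}$$

**Step 4: Comparison with the score.**

Put $\phi^z=\mathbf 1[t\text{ is good}]\,t^z$. At every sample point,
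$$\sum_z\|\phi^z\|^2\le1,\qquad\sum_z\|\chi^z\|^2\le1,\qquad\sum_z\|(1-\Pi)\phi^z\|^2\le\delta^4/4.$$
By (5), the Cauchy–Schwarz inequality and (6),
$$\begin{aligned}\delta^2\le\sum_z\mathbb E\langle\phi^z,\chi^z\rangle&=\sum_z\mathbb E\langle\phi^z,\Pi\chi^z\rangle+\sum_z\mathbb E\langle(1-\Pi)\phi^z,\chi^z\rangle\\&\le\delta^{-1}\sqrt{\mathrm{val}^*(\mathcal G)}+\delta^2/2.\end{aligned}$$
Hence $\mathrm{val}^*(\mathcal G)\ge\delta^6/4$. ∎

### A.4 Proof of Proposition 3.4

We use the standard passage from unitary operators to measure-preserving maps of a Gaussian space, followed by sign rounding as in Goemans and Williamson (1995).

**Step 1: A continuous array.** Take a unit vector $\psi\in\mathbb C^n\otimes\mathbb C^n$ and projective measurements $P^q_a,P'^r_b$ that lose with probability at most $10^{-3}$. Define unitaries
$$U_{(q,u)}=\sum_a(-1)^{a\cdot u}P^q_a,\qquad U'_{(r,v)}=\sum_b(-1)^{b\cdot v}P'^r_b.$$
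Let $x,w$ be independent standard complex Gaussian vectors in $\mathbb C^n$. For a vector $\varphi$, put
$$G_\varphi(x,w)=\sqrt2\,\operatorname{Re}\langle\varphi,x\otimes w\rangle,$$
so that $\mathbb EG_\varphi^2=\|\varphi\|^2$.

The array $\phi_{ij}=G_\psi(U_ix,U'_jw)$ has Fourier coefficients $G_{(P^q_a\otimes P'^r_b)\psi}(x,w)$. Hence
$$\mathbb E\|\phi\|^2=1,\qquad\mathbb E\|(1-\Pi)\phi\|^2\le10^{-3}.$$

Work in Schmidt bases for $\psi$, and let $s_l$ be the squared Schmidt coefficients, which sum to $1$. Given $w$, the variable $G_\psi$ is a centered real Gaussian with variance $\sum_ls_l|w_l|^2$. By concavity of the square root,
$$\mathbb E|G_\psi|\ge\sqrt{2/\pi}\,\sum_ls_l\,\mathbb E|w_l|=\sqrt{2/\pi}\cdot\frac{\sqrt\pi}{2}=\frac1{\sqrt2}.$$

Let $t_{ij}=\operatorname{sgn}\phi_{ij}$. Each pair $(U_ix,U'_jw)$ has the law of $(x,w)$, so
$$\frac1{\sqrt2}\le\mathbb E\langle t,\phi\rangle\le\big(\mathbb E\|\Pi t\|^2\big)^{1/2}+10^{-3/2}.$$
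Thus $\mathbb E\|\Pi t\|^2>0.45$. The indicator arrays of $t$ are $(1\pm t)/2$, so the parallelogram law gives $\sigma(t)\ge\frac12\|\Pi t\|^2$. We conclude that $\mathbb E\sigma(t)>0.22$.

**Step 2: Discretization.** The function $\operatorname{sgn}G_\psi$ can be approximated in probability by a function $f_0(\zeta(x),\zeta'(w))$ with values in $\{\pm1\}$, where $\zeta$ and $\zeta'$ have finite range. By a union bound over the entries, we may arrange that the array
$$f_0\big(\zeta(U_ix),\,\zeta'(U'_jw)\big)$$
has mean score greater than $0.21$.

The joint law of $(\zeta(U_ix))_i$ has equal marginals. The laws with equal marginals form a rational polytope, so we can approximate it by a rational law with equal marginals. Do the same for $(\zeta'(U'_jw))_j$. For close enough approximations, the mean score stays above $1/5$.

A rational law with equal marginals is the law of $(\zeta_i(k))_i$, where $k$ is uniform on some set $[K]$ and the maps $\zeta_i$ have matching fibre sizes. Hence $\zeta_i=\zeta_0\circ g_i$ for one map $\zeta_0$ and permutations $g_i$ of $[K]$. Write $k=g(1)$ with $g$ a uniform permutation. Then $\zeta_i(k)$ is a fixed function of $g_ig$. Doing the same on the second side exhibits the law of the array as a group law. ∎

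### A.5 Proof of Proposition 3.5

We show that group laws include all balanced rational laws in an explicit neighbourhood of the uniform law. Fourier arguments of this type are familiar from extension problems for stationary processes; see Pivato (2001).

**Step 1: Mixtures.** Rational mixtures of group laws are group laws. After repeating terms, it suffices to treat the uniform mixture of laws indexed by $l\in\mathbb Z_n$, with data $\Gamma_l,\Gamma'_l,g_i^l,h_j^l,f_l$. Use the groups $\mathbb Z_n\times\prod_l\Gamma_l$ and $\prod_l\Gamma'_l$, with elements $g_i=(0,(g_i^l)_l)$ and $h_j=(h_j^l)_l$. Let $f$ read $l$ from the first coordinate and apply $f_l$ to the $l$-th factors.

**Step 2: Coordinates.** A law on $\{\pm1\}^{I\times I}$ is determined by its moments $\mathbb E\prod_{(i,j)\in B}t_{ij}$ for nonempty $B\subseteq I\times I$. Consider the equivalence relation on these sets generated by
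$$\{i\}\times J\sim\{i'\}\times J,\qquad J\times\{j\}\sim J\times\{j'\}.$$
A law is balanced exactly when its moments are constant on each class. If there are $K$ classes, a balanced law thus has a coordinate vector in $\mathbb R^K$, which depends affinely on the law and determines it.

**Step 3: Moving one coordinate.** Let $\Gamma=\Gamma'=\mathbb Z_3^I$, with standard basis $(e_i)$, and put $\theta=9^{-|I|}$. Identify $(i,j)$ with $(e_i,e_j)\in\Gamma\times\Gamma'$. Fix a nonempty $B\subseteq I\times I$, and let $O$ be the set of its distinct translates in $\Gamma\times\Gamma'$.

For $i\ne i'$, the difference $e_i-e_{i'}$ determines the pair $(i,i')$. So if $B$ meets two rows, a translation that keeps it inside $I\times I$ has first component zero. If $B$ meets two columns, such a translation has second component zero. It follows that the members of $O$ contained in $I\times I$ are exactly the sets equivalent to $B$.

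For either choice of sign, draw $f:\Gamma\times\Gamma'\to\{\pm1\}$ with density
$$1\pm\theta\sum_{B'\in O}\ \prod_{y\in B'}f(y)$$
with respect to the uniform law. Since $|O|\le1/\theta$, this is a rational probability distribution, and it is translation invariant. So the restriction of $f$ to $I\times I$ has the same law as the array $f(e_i+g,\,e_j+h)$ with $g,h$ independent and uniform. By Step 1, this is a group law. Its coordinate at the class of $B$ is $\pm\theta$, and its other coordinates vanish.

Applying Step 1 again, every rational $c\in\mathbb R^K$ with $\|c\|_1\le\theta$ is the coordinate vector of a group law.

**Step 4: Rounding.** Let $\mathcal N$ consist of the balanced laws whose coordinates are integer multiples of $\theta/(6K)$. Coordinates lie in $[-1,1]$, so $\mathcal N$ is finite and computable.

Given a group law $\lambda$, multiply its coordinate vector by $5/6$ and round each entry down to a multiple of $\theta/(6K)$. The rounding adds a vector $c/6$, where $c$ is rational and $\|c\|_1\le\theta$. By Step 3, $c$ is the coordinate vector of a group law $\lambda'$. Then $\frac56\lambda+\frac16\lambda'$ belongs to $\mathcal N$, and it is a group law by Step 1. ∎
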